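# On Approximating the Rate-Distortion Function of Restricted Edge-Type Classes: Factor Two Is Achievable and Better Is NP-Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** An edge-type class consists of the directed graphs on $n$ vertices that have prescribed in- and out-degrees and lie inside a given restriction graph. Bustin and Shayevitz studied the rate needed to describe every such graph when the number of errors is limited at each vertex, and obtained two bounds that do not match. We determine how closely polynomial-time bounds can match. We give two explicit convex programs whose maximum is a lower bound on the rate and whose sum is an upper bound, up to $O(n^{-1/4}\log n)$ per vertex pair. This holds for every nonempty class and every distortion level. We then show that the resulting factor of two is optimal unless $\mathrm P=\mathrm{NP}$: for every fixed $\varepsilon>0$, approximation within a factor $2-\varepsilon$ and an additive $n^{-\varepsilon}$ is NP-hard. The hard instances use a restriction graph, and their normalized rate and distortion tend to zero. If only outgoing errors, or only incoming errors, are limited, one of the programs gives the rate up to the additive term alone.

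## I. Introduction

For sequences, the limit of lossy compression is both known and computable. The number of reconstructions needed to cover a type class is governed by a mutual information [1], which can be evaluated by convex optimization [2]. It is natural to ask whether the same is true of graphs.

Lossless graph compression has been studied for unlabeled random graphs by Choi and Szpankowski [3], and for sparse marked graphs by Delgosha and Anantharam [4]. Wafula et al. [5] treat lossy compression of block models under the total Hamming distortion. That criterion allows all the errors to fall on a few vertices. Bustin and Shayevitz [6] instead limit the errors at every vertex, and group graphs into classes according to their degrees. A step toward richer local statistics was taken in [7].

The analysis in [6] rests on Barvinok's theorem [8], which estimates the size of such a class by a convex program. It yields two bounds on the worst-case rate. The lower bound is of sphere-covering type. The upper bound is a maximum over error patterns that include the zero pattern, so it never falls below the lossless rate. Closing the gap is left open there.

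We ask how small the gap can be for bounds that, like Barvinok's, can be evaluated efficiently. For the restricted classes of [6], the answer is a factor of two. It comes in three steps.

1. If only outgoing errors are limited, a convex program gives the rate up to a vanishing additive term (Theorem 3). The same holds for incoming errors.
2. A code for outgoing errors and a code for incoming errors can be merged into one code for both, at essentially the sum of their rates (Theorem 4). This gives bounds within a factor of two (Theorem 5).
3. It is NP-hard to tell whether a class forces us to pay both rates or only one (Theorem 6). Unless $\mathrm P=\mathrm{NP}$, no polynomial-time bounds achieve a smaller factor with a polynomially small additive error.

The last step uses the restriction graph. We make no hardness claim for classes defined by degrees alone.

### A. Paper Structure

Section II states the problem and Section III collects the known results that we use. Section IV develops a covering lemma and a converse. Section V solves the one-sided problem. Section VI contains the main results, and Section VII concludes. Three auxiliary proofs are deferred to the Appendix.

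### B. Notation

Graphs are directed, have vertex set $[n]$ with $n\ge2$, and may have loops. We identify a graph with its adjacency matrix and with its edge set. A *line* is a row or a column. We write $e_\ell(G,H)$ for the number of positions of line $\ell$ in which $G$ and $H$ differ.

Logarithms are natural, $h$ is the binary entropy, $\mathrm{KL}$ is relative entropy, and $x^+=\max\{x,0\}$. Throughout,
$$L=\lceil 2\ln n\rceil .$$
Implied constants are absolute, except in Section VI-B, where they depend on $\varepsilon$.

### C. Main Definition: Edge Type

**Definition 1** ([6]). An *edge type* $T=(r,c,W)$ consists of two degree vectors and a restriction graph. Its *class* $\mathbf T$ is the set of graphs $G\subseteq W$ with row sums $r$ and column sums $c$.

We consider only nonempty classes. The *defect* of a matrix $q\in[0,1]^{n\times n}$ supported on $W$ is
$$\delta(q)=\sum_i\Big|\sum_jq_{ij}-r_i\Big|+\sum_j\Big|\sum_iq_{ij}-c_j\Big| .$$
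The matrices of defect zero form a polytope $\mathcal P(T)$. By the integrality of network flows, $\mathbf T$ is nonempty whenever $\mathcal P(T)$ is.

## II. Compression: Problem Setting

Fix $d\in[0,1]$ and let $D=\lfloor dn\rfloor$. A graph $H$ *covers* $G$ if $e_\ell(G,H)\le D$ for all $2n$ lines. This is the distortion constraint of [6].

**Definition 2.** For a nonempty set $S$ of graphs, $M(S)$ is the least size of a set of graphs that contains a cover of every $G\in S$. The numbers $M_{\rm out}(S)$ and $M_{\rm in}(S)$ are defined in the same way, with only the rows or only the columns constrained. The *combinatorial rate-distortion function* of $\mathbf T$ is
$$R_n(d)=\frac{\ln M(\mathbf T)}{n^2}.$$

The computational problem is to estimate $R_n(d)$ from $(r,c,W,D)$ in time polynomial in $n$.

## III. Relevant Results from the Literature

At $d=0$ the problem is one of counting. Barvinok [8] showed that $\ln|\mathbf T|$ is within $O(n\ln n)$ of $\max_{q\in\mathcal P(T)}\sum h(q_{ij})$. Our program replaces $h$ by its lossy counterpart, which we now recall.

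The Gibbs variational principle states that
$$-\ln \mathbb E_Q\,e^{-g}\le \mathrm{KL}(P\|Q)+\mathbb E_P\,g, \tag{1}$$
with equality when $P\propto Qe^{-g}$. For a *slope* $\lambda\ge0$ and $q,y\in[0,1]$, put
$$f_\lambda(q,y)=-q\ln\big(y+(1-y)e^{-\lambda}\big)-(1-q)\ln\big(1-y+ye^{-\lambda}\big),$$
and let $\phi_\lambda(q)=\min_yf_\lambda(q,y)\ge 0$. This is the parametric form of the binary rate-distortion function [2]. With $\underline q=\min\{q,1-q\}$, direct minimization gives
$$\phi_\lambda(q)=\begin{cases}\lambda\underline q,&\underline q\le 1/(1+e^\lambda),\\ h(q)-\ln(1+e^{-\lambda}),&\text{otherwise.}\end{cases}\tag{2}$$
If $X$ and $Y$ are bits and $\Pr(X=1)=q$, applying (1) conditionally on $X$, with $Q$ the law of $Y$, gives
$$I(X;Y)+\lambda\Pr(X\ne Y)\ge\phi_\lambda(q).\tag{3}$$

The hardness proof uses a form of the PCP theorem and a property of walks on constant-degree expanders.

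**Theorem 1** ([9], [10]). *Consider 3CNF formulas with three distinct variables per clause and at most five clauses per variable. For some $\gamma>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a fraction $\gamma$ of the clauses.*

**Theorem 2** ([11], [12]). *For all $\gamma,\sigma\in(0,1)$ there are constants $t,t'$ such that a nonempty list of $t$-tuples from $[m]$ with the following properties can be built in time polynomial in $m$. Each element occurs in at most $t'$ tuples. Any fraction $\sigma$ or more of the tuples together contain more than $(1-\gamma/2)m$ elements.*

## IV. A Covering Lemma and a Converse

It is convenient to let a random reconstruction exceed the error budget, at a price. Define the *excess*
$$x(G,H)=\sum_\ell\big(e_\ell(G,H)-D\big)^+,$$
where the sum runs over the constrained lines. The next lemma combines random selection [1] with correction of the remaining errors, as in [13].

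**Lemma 1.** *If a random graph $H$ satisfies $\mathbb E\,e^{-Lx(G,H)}\ge e^{-A}$ for every $G\in S$, then $\ln M(S)\le A+O(\ln n)$. The same holds for $M_{\rm out}$ when only rows are constrained.*

*Proof.* Correcting an error on a line that is over budget lowers the excess by at least one. So there is a set of at most $x(G,H)$ positions whose flipping turns $H$ into a cover of $G$.

Choose a size uniformly from $\{0,\dots,n^2\}$, and flip a uniformly random set of positions of that size. The desired set is chosen with probability at least $n^{-2x(G,H)}/(n^2+1)$. The resulting graph therefore covers each $G\in S$ with probability at least $\rho=e^{-A}/(n^2+1)$.

Now take $\lceil n^2/\rho\rceil$ independent copies. They leave some $G$ uncovered with probability at most $2^{n^2}e^{-n^2}<1$. ∎

For the converse we use graphs with independent edges. Their degrees are only approximately right, so they must be repaired.

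**Lemma 2.** *For every graph $X\subseteq W$, some $G\in\mathbf T$ differs from $X$ in at most $3n\sqrt{\delta(X)}$ positions.*

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $q\in[0,1]^{n\times n}$ be supported on $W$, and let $\alpha,\beta\in[0,L]^n$. Then*
$$\ln M(\mathbf T)\ge\sum_{i,j}\phi_{\alpha_i+\beta_j}(q_{ij})-D\sum_i\alpha_i-D\sum_j\beta_j-6Ln\sqrt{\delta(q)+n^{3/2}} .$$
*If $\beta=0$, the bound also holds for $M_{\rm out}(\mathbf T)$.*

*Proof.* Let $X$ have independent entries with means $q_{ij}$. Each line sum has standard deviation at most $\sqrt n/2$, so $\mathbb E\,\delta(X)\le\delta(q)+n^{3/2}$.

Let $G$ be the repair of $X$ given by Lemma 2, and let $H$ be its reconstruction in an optimal code. By independence and (3),
$$\ln M(\mathbf T)\ge I(X;H)\ge\sum_{i,j}I(X_{ij};H_{ij})\ge\sum_{i,j}\Big[\phi_{\alpha_i+\beta_j}(q_{ij})-(\alpha_i+\beta_j)\Pr(X_{ij}\neq H_{ij})\Big].$$
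Since $H$ covers $G$,
$$\sum_{i,j}(\alpha_i+\beta_j)\mathbf 1\{X_{ij}\ne H_{ij}\}\le D\sum_i\alpha_i+D\sum_j\beta_j+2L\cdot3n\sqrt{\delta(X)} .$$
Take expectations and use the concavity of the square root. When $\beta=0$, only the row constraints were used. ∎

## V. One-Sided Distortion

Suppose that only rows are constrained. Lemma 3 suggests maximizing over $q\in\mathcal P(T)$ and over one slope per row. The objective is not jointly concave, so we let each row use a *mixture* of slopes, and impose the column sums only on average. This convexification of a separable problem is in the spirit of Aubin and Ekeland [14].

**Definition 3.** Let $\Lambda=\{0,\frac1n,\frac2n,\dots,L\}$. Define
$$A_{\rm out}=\max\ \sum_{i}\sum_{\lambda\in\Lambda}\pi_{i\lambda}\Big[\sum_j\phi_\lambda(q^\lambda_{ij})-\lambda D\Big].\tag{4}$$
The maximum is over probability vectors $\pi_1,\dots,\pi_n$ on $\Lambda$ and matrices $q^\lambda\in[0,1]^{n\times n}$ supported on $W$, subject to
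$$\sum_jq^\lambda_{ij}=r_i\quad\text{for all }i,\lambda,\qquad\qquad\sum_{i,\lambda}\pi_{i\lambda}q^\lambda_{ij}=c_j\quad\text{for all }j .$$
The quantity $A_{\rm in}$ is defined by exchanging rows and columns.

In the variables $\pi$ and $z^\lambda_{ij}=\pi_{i\lambda}q^\lambda_{ij}$, the constraints describe a polytope $\mathcal Q$. The objective is the minimum, over arrays $y=(y^\lambda_{ij})$ with entries in $[0,1]$, of
$$\Psi(\pi,z;y)=\sum_{i,j,\lambda}\Big[z^\lambda_{ij}f_\lambda(1,y^\lambda_{ij})+(\pi_{i\lambda}-z^\lambda_{ij})f_\lambda(0,y^\lambda_{ij})\Big]-D\sum_{i,\lambda}\lambda\pi_{i\lambda}.\tag{5}$$
This function is linear in $(\pi,z)$ and convex in $y$. Hence (4) maximizes a concave function over a polytope.

**Lemma 4.** *$A_{\rm out}$ and $A_{\rm in}$ can be computed to within $O(1)$ in time polynomial in $n$.*

*Proof.* See Appendix B. ∎

**Theorem 3.** *For every nonempty edge-type class and every $D$,*
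$$A_{\rm out}-O(n^{7/4}\ln n)\le\ln M_{\rm out}(\mathbf T)\le A_{\rm out}+O(n^{3/2}\ln n).$$
*The same bounds relate $A_{\rm in}$ and $M_{\rm in}(\mathbf T)$.*

*Proof.* We begin with achievability. As in Berger's source coding game [15], one strategy has to serve all the sources. By the minimax theorem there is an array $y$ with $\Psi(\pi,z;y)\le A_{\rm out}$ on all of $\mathcal Q$.

Let $Q_i^\lambda$ be the product law on $\{0,1\}^n$ with mean vector $y_i^\lambda=(y^\lambda_{ij})_j$. Let $\mathcal F_i$ be the family of product laws with mean vectors
$$\theta y_i^\lambda+(1-\theta)y_i^{\lambda'},$$
where $\lambda<\lambda'$ are consecutive in $\Lambda$ and $\theta\in\{0,\frac1n,\dots,1\}$. Draw the rows of $H$ independently, taking row $i$ from a uniformly chosen member of $\mathcal F_i$.

Fix $G\in\mathbf T$ and put
$$F_i(\lambda)=\sum_jf_\lambda(G_{ij},y^\lambda_{ij})-\lambda D,\qquad F_i^*=\max_{\lambda\in\Lambda}F_i(\lambda).$$
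Taking $q^\lambda=G$, and concentrating each $\pi_i$ on a maximizing slope, gives a point of $\mathcal Q$. Therefore
$$\sum_iF_i^*\le A_{\rm out}.\tag{6}$$

Fix a row $i$, and let $e$ denote Hamming distance from row $i$ of $G$. We claim that there are $Q\in\mathcal F_i$ and a product law $P$ such that
$$\mathrm{KL}(P\|Q)+L\,(\mathbb E_Pe-D)^+\le F_i^*+L+1.\tag{7}$$
Let $P^\lambda\propto Q_i^\lambda\exp(-\lambda e)$, which is a product law, and let $m(\lambda)=\mathbb E_{P^\lambda}e-D$. The equality case of (1) gives
$$\mathrm{KL}(P^\lambda\|Q_i^\lambda)+\lambda m(\lambda)=F_i(\lambda).$$
If $m(0)\le0$, the laws with slope $0$ satisfy (7). If $m(L)\ge0$, the laws with slope $L$ do.

Otherwise there are consecutive slopes with $m(\lambda)>0\ge m(\lambda')$. Since $m(\lambda)-m(\lambda')\le n$, some grid value $\theta$ gives
$$\bar m=\theta m(\lambda)+(1-\theta)m(\lambda')\in[-1,0].$$
Mix $P^\lambda$ and $P^{\lambda'}$ with weights $\theta$ and $1-\theta$, separately in each coordinate, to obtain $P$. Obtain $Q$ from $Q_i^\lambda$ and $Q_i^{\lambda'}$ in the same way. Then $\mathbb E_Pe-D=\bar m\le0$. By the joint convexity of relative entropy,
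$$\mathrm{KL}(P\|Q)\le F_i^*-\lambda\bar m+\frac{|m(\lambda')|}{n}\le F_i^*+L+1 .$$
This proves (7).

Because $P$ is a product law, $\mathbb E_P(e-D)^+\le(\mathbb E_Pe-D)^++\sqrt n/2$. So (1) and (7) give
$$\mathbb E_Q\exp\big(-L(e-D)^+\big)\ge\exp\big(-F_i^*-O(L\sqrt n)\big).$$
Choosing this member of $\mathcal F_i$ costs a factor polynomial in $n$. Multiplying over the rows and using (6),
$$\mathbb E\,e^{-Lx(G,H)}\ge\exp\big(-A_{\rm out}-O(Ln^{3/2})\big).$$
Lemma 1 yields the upper bound.

For the converse, take an optimizer of (4) and draw slopes $\alpha_i\sim\pi_i$ independently. The matrix $q_{ij}=q^{\alpha_i}_{ij}$ has row sums exactly $r$. Its $j$th column sum is a sum of $n$ independent variables in $[0,1]$ and has mean $c_j$. Thus $\mathbb E\,\delta(q)\le n^{3/2}/2$.

Apply Lemma 3 with $\beta=0$, and average over $\alpha$. The main term averages to $A_{\rm out}$. By concavity of the square root, the error term averages to $O(Ln^{7/4})$.

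The statement for $M_{\rm in}$ follows by transposition. ∎

## VI. Rate-Distortion

### A. Bounds Within a Factor of Two

Clearly $M\ge\max\{M_{\rm out},M_{\rm in}\}$. An upper bound in terms of these numbers is less evident. A reconstruction that is accurate on every row may be entirely wrong on some columns, and conversely. The decoder must output a single graph without knowing which of the two is right where they disagree. The next result shows that one weight per line essentially suffices to decide.

**Theorem 4.** *For every nonempty set $S$ of graphs and every $D$,*
$$\ln M(S)\le\ln M_{\rm out}(S)+\ln M_{\rm in}(S)+O(n^{3/2}\ln n).$$

*Proof.* Fix optimal codes for the two one-sided problems. Let $G\in S$, and let $H'$ and $H''$ be its reconstructions in the row code and in the column code.

For weights $w=(\alpha,\beta)\in[n,n^3]^{2n}$, let $H^w$ have independent entries
$$H^w_{ij}=\begin{cases}H'_{ij}&\text{with probability }\alpha_i/(\alpha_i+\beta_j),\\ H''_{ij}&\text{with probability }\beta_j/(\alpha_i+\beta_j).\end{cases}$$
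Put $\xi_\ell(w)=\mathbb E\,e_\ell(G,H^w)-D$. In the weighted sum over lines, position $(i,j)$ is counted with weight $\alpha_i+\beta_j$, which cancels the denominator. Hence, for every $w$,
$$\sum_\ell w_\ell\,\xi_\ell(w)=\sum_{\text{rows }i}\alpha_i\big(e_i(G,H')-D\big)+\sum_{\text{columns }j}\beta_j\big(e_j(G,H'')-D\big)\le0.\tag{8}$$

We now argue as in the proof that equilibrium prices exist [16], with (8) in the role of Walras' law. Map $w$ to the coordinatewise projection of $w+\xi(w)$ onto $[n,n^3]^{2n}$. This map is continuous, so it has a fixed point by Brouwer's theorem. At the fixed point, $\xi_\ell>0$ forces $w_\ell=n^3$, and $\xi_\ell<0$ forces $w_\ell=n$. Since $\xi_\ell\ge-n$, inequality (8) gives
$$n^3\sum_\ell\xi_\ell^+\le n\sum_\ell(-\xi_\ell)^+\le2n^3 .$$

Round the weights down to integers. Each selection probability changes by at most $1/(2n)$, so each $\xi_\ell$ changes by at most $1/2$. Each $e_\ell(G,H^w)$ has standard deviation at most $\sqrt n/2$. For the rounded weights, therefore,
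$$\mathbb E\,x(G,H^w)\le2+n+n^{3/2}.$$

Finally, define a random graph $H$ without reference to $G$. Choose one word uniformly from each code, choose an integer weight vector uniformly, and merge as above. There are at most $n^{6n}$ weight vectors. By Jensen's inequality, every $G\in S$ satisfies
$$\mathbb E\,e^{-Lx(G,H)}\ge\frac{\exp\big(-L(2+n+n^{3/2})\big)}{M_{\rm out}(S)\,M_{\rm in}(S)\,n^{6n}} .$$
Lemma 1 completes the proof. ∎

We can now state the first main result.

**Theorem 5.** *For every nonempty edge-type class, with any restriction graph, and every $d\in[0,1]$,*
$$\frac{\max\{A_{\rm out},A_{\rm in}\}}{n^2}-O\Big(\frac{\ln n}{n^{1/4}}\Big)\ \le\ R_n(d)\ \le\ \frac{A_{\rm out}+A_{\rm in}}{n^2}+O\Big(\frac{\ln n}{n^{1/2}}\Big).$$
*In particular, one can compute in polynomial time a number $\hat R$ such that*
$$\hat R-O(n^{-1/4}\ln n)\le R_n(d)\le2\hat R+O(n^{-1/2}\ln n).$$

*Proof.* Combine Theorems 3 and 4 with $M\ge\max\{M_{\rm out},M_{\rm in}\}$. For $\hat R$, approximate $\max\{A_{\rm out},A_{\rm in}\}/n^2$ using Lemma 4. ∎

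### B. Optimality of the Factor Two

The graphs that are hardest for the rows need not be those that are hardest for the columns. Our second main result shows that it is intractable to decide whether both difficulties can occur together.

**Theorem 6.** *For every $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that the following problem is NP-hard. The input is an edge type $(r,c,W)$ with nonempty class, a budget $D$, and an integer $B\ge\max\{n^{2-\varepsilon},\,c_\varepsilon|W|\}$. The task is to distinguish*
$$\ln M(\mathbf T)\ge(2-\varepsilon)B\qquad\text{from}\qquad\ln M(\mathbf T)\le B .$$

We reduce from a bipartite version of the conflict graphs of [17] and [12]. A *labeling instance* is a bipartite graph $(U,V,E)$ with $|U|=|V|=k$, together with a set $C_{uv}\subseteq[s]^2$ of *conflicting* label pairs for each $uv\in E$. We call the elements of $U\cup V$ *nodes*.

**Lemma 5.** *For every $\sigma\in(0,1)$ there are constants $s,g$ such that it is NP-hard to distinguish the following two cases, for instances with degrees at most $g$ and with $|C_{uv}|\ge2s$ on every edge.*

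- *Yes: all nodes can be labeled without a conflict.*
- *No: if $U'\subseteq U$ and $V'\subseteq V$ can be labeled without a conflict, then $\min\{|U'|,|V'|\}<\sigma k$.*

*Proof.* See Appendix C. ∎

*Proof of Theorem 6.* Let $\sigma=\varepsilon/30$, and take an instance from Lemma 5. We may assume that $k$ is large, since bounded instances can be solved directly.

**Parameters.** Put $J=\lceil s/\sigma\rceil$. Choose a constant integer $K$ so large that
$$J(2s+gs^2)\le\sigma\ln K,\qquad\ln(2gs+4)\le\sigma\ln K.\tag{9}$$
In particular, $K\ge2gs+4$. With $\nu=\lceil4/\varepsilon\rceil$, set
$$N=JKk^{\nu},\qquad\Delta=N/J,\qquad D=(gs+1)N,\qquad B_0=kN\Delta\ln K .$$

**The restriction graph.** Each node owns three kinds of lines:

- $sN$ *label lines*, with $N$ for each label;
- $N$ *token lines*;
- $KN$ *wide lines*.

For a node of $U$, the label lines are rows and the other lines are columns. For a node of $V$ the roles are exchanged. The matrix is thus square, of order $n=kN(s+1+K)$.

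The graph $W$ is the union of the following complete blocks:

- for each node, a *token block*, where its label lines cross its token lines;
- for each node, a *wide block*, where its label lines cross its wide lines;
- for each $uv\in E$ and $(a,b)\in C_{uv}$, an $N\times N$ *conflict block*, where the rows of $u$ with label $a$ cross the columns of $v$ with label $b$.

**The degrees.** Call a position of $W$ *marked for a line* through it in two cases: the line is owned by a node of $U$ and the entry is $1$, or the line is owned by a node of $V$ and the entry is $0$. In token and wide blocks, the two lines through a position agree on whether it is marked. A position in a conflict block is marked for exactly one of its two lines.

Prescribing the degrees is the same as prescribing the number of marks on each line. For $u\in U$ let $\kappa_u=s\deg(u)$, and for $v\in V$ let $\kappa_v=\sum_{u:uv\in E}(|C_{uv}|-s)$. For every node $u\in U\cup V$ we require

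- $D+\Delta$ marks on each label line;
- $(s-1)N$ marks on each token line;
- $\mu_u=\big[s(D+\Delta)-(s-1+\kappa_u)N\big]/K$ marks on each wide line.

The number $\mu_u$ is an integer because $K$ divides both $N$ and $\Delta$. Since $0\le\kappa_u\le gs^2$ and $K\ge2s$, we have $0\le\mu_u\le D$.

The *load* of a label line is its number of marks outside the wide block. The line then has $D+\Delta-\text{load}$ marks inside the wide block.

**The class is nonempty.** Take any labeling $\tau$ of the nodes. For each edge of $E$, fill any $s$ of its conflict blocks with ones and the others with zeros. In the token block of each node $u$, mark all positions except those on lines with label $\tau(u)$.

Token lines now have the required number of marks, and every load is at most $N+gsN=D$. Spread the remaining marks of each label line evenly, as fractions, over its $KN$ wide positions. This is possible because $D+\Delta\le KN/2$. Each wide line of $u$ receives
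$$\frac{sN(D+\Delta)-(s-1)N^2-\kappa_uN^2}{KN}=\mu_u$$
marks. We have built a point $q\in\mathcal P(T)$, so $\mathbf T\ne\emptyset$.

**Sizes.** We have $B_0=\Theta(n^2/k)$ and $k=\Theta(n^{1/(\nu+1)})$, where $1/(\nu+1)<\varepsilon/4$. Hence
$$n^{2-\varepsilon}=o(B_0),\qquad n^{7/4}\ln n=o(B_0),\qquad|W|=O(kN^2)=O(B_0).\tag{10}$$

**Yes-instances.** Let $\tau$ have no conflict. On an edge $uv$, at most $s$ conflicting pairs have the form $(a,\tau(v))$, and at most $s$ have the form $(\tau(u),b)$. No pair has both forms. Since $|C_{uv}|\ge2s$, we can choose the $s$ all-one blocks to include every pair of the first form and no pair of the second.

In the resulting point $q$, the $2kN$ label lines selected by $\tau$ have load zero. On their wide positions $q$ equals $p$ or $1-p$, where
$$p=\frac{D+\Delta}{KN}\le\frac{gs+2}{K}\le\frac12 .$$
Apply Lemma 3, giving these lines the slope $\lambda=\ln\frac{1-p}{p}$ and all other lines the slope $0$. By (9),
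$$(1-\sigma)\ln K\le\lambda\le\ln K\le L .$$
By (2), $\phi_\lambda(p)=\phi_\lambda(1-p)=\lambda p$. Each selected line therefore contributes $KN\lambda p-\lambda D=\lambda\Delta$, and all remaining terms $\phi$ are nonnegative. Using (10),
$$\ln M(\mathbf T)\ge2kN\lambda\Delta-O(n^{7/4}\ln n)\ge(2-3\sigma)B_0.\tag{11}$$

**No-instances.** Fix $G\in\mathbf T$. Call a label line *active* if its load is less than $\Delta$. These are exactly the label lines with more than $D$ marks in the wide block. We claim that
$$\text{at most }(1+7\sigma)kN\text{ lines are active.}\tag{12}$$

A token block has exactly $N^2$ unmarked positions. An active line contains more than $N-\Delta$ of them. So each node owns at most $N^2/(N-\Delta)\le N/(1-\sigma)$ active lines.

Call a label of a node *heavy* if at least $2\Delta$ of its lines are active. Two heavy labels cannot conflict. Otherwise, take $2\Delta$ active rows and $2\Delta$ active columns of their conflict block. Each of the $4\Delta^2$ crossings is marked for one of these $4\Delta$ lines. Some line then has load at least $\Delta$, a contradiction.

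Thus the nodes that have a heavy label can be labeled without a conflict. In a no-instance there are at most $(1+\sigma)k$ such nodes. Every other node owns at most $2s\Delta\le2\sigma N$ active lines. The total number of active lines is at most
$$\frac{1+\sigma}{1-\sigma}\,kN+4\sigma kN\le(1+7\sigma)kN ,$$
which proves (12).

Now draw a random graph $H\subseteq W$, without reference to $G$. Fill the token and conflict blocks with fair bits. These blocks have at most $(2s+gs^2)kN^2$ positions. Independently for each label line, choose a size uniformly from $\{0,\dots,\Delta\}$, and mark a uniformly random set of that many wide positions. Leave its other wide positions unmarked.

For a label line $\ell$, let $x_\ell=(\Delta-\text{load})^+$, computed in $G$. Consider the following event:

- $H$ agrees with $G$ on all token and conflict blocks;
- on each label line $\ell$, the graph $H$ marks exactly $x_\ell$ wide positions, all of which are marked in $G$.

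On this event, the only errors are wide marks of $G$ that $H$ omits. There are at most $D$ of them on a label line, and at most $\mu_u\le D$ on a wide line. So $H$ covers $G$.

If $x_\ell>0$, line $\ell$ has $D+x_\ell$ wide marks in $G$. A random set of $x_\ell$ wide positions lies among them with probability at least $(D/KN)^{x_\ell}\ge K^{-x_\ell}$. By (12), $\sum_\ell x_\ell\le(1+7\sigma)kN\Delta$. The event therefore has probability at least
$$2^{-(2s+gs^2)kN^2}\,(\Delta+1)^{-2ksN}\,e^{-(1+7\sigma)B_0}.$$
By (9), $(2s+gs^2)kN^2\le\sigma B_0$. Lemma 1 and (10) now give
$$\ln M(\mathbf T)\le(1+8\sigma)B_0+O(n\ln n)\le(1+9\sigma)B_0.\tag{13}$$

**Conclusion.** Choose an integer $B$ between $(1+9\sigma)B_0$ and $(1+10\sigma)B_0$. By (10), it has the required size. We also have
$$\frac{2-3\sigma}{1+10\sigma}\ge2-23\sigma\ge2-\varepsilon ,$$
so (11) and (13) are the two cases of the theorem. For fixed $\varepsilon$, the construction takes time polynomial in $k$. ∎

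**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm computes, for all nonempty restricted edge-type classes and all $D$, a number $\hat R$ with*
$$\hat R-n^{-\varepsilon}\le R_n(d)\le(2-\varepsilon)\hat R+n^{-\varepsilon}.$$

*Proof.* Apply Theorem 6 with $\varepsilon/2$, and put $b=B/n^2\ge n^{-\varepsilon/2}$. In the second case of the theorem, $\hat R\le(1+o(1))b$. In the first,
$$\hat R\ge\Big(\frac{2-\varepsilon/2}{2-\varepsilon}-o(1)\Big)b .$$
For large $n$, the value of $\hat R$ separates the two cases. ∎

**Remark 1.** In the hard instances, $d$ and $B/n^2$ are both of order $1/k$. They tend to zero, although more slowly than $n^{-\varepsilon}$. Measured per position allowed by $W$, the gap does not vanish, since $B\ge c_\varepsilon|W|$.

## VII. Summary

Barvinok's program gives the lossless rate of an edge-type class. We have shown that a convex program also gives the lossy rate, up to a vanishing additive term, when errors are limited in one direction. Under the two-sided constraint of [6], the rate lies between the maximum and the sum of the two one-sided rates, again up to vanishing terms. For restricted classes, no polynomial-time bounds with polynomially small additive error improve this factor of two, unless $\mathrm P=\mathrm{NP}$.

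Two questions remain open. The first is whether a smaller factor is achievable when $W$ is complete. The second concerns the additive terms in Theorem 5. We have not optimized them, and they give a factor of $2+o(1)$ only when $\ln M(\mathbf T)$ is much larger than $n^{7/4}\ln n$.

## Appendix

### A. Proof of Lemma 2

The argument is the bound on acyclic flows in simple graphs used by Karger and Levine [18]. Write $\delta=\delta(X)$, and assume $\delta>0$, since otherwise $X\in\mathbf T$.

Let $G\in\mathbf T$ be closest to $X$ in Hamming distance. Form a digraph whose vertices are the $2n$ lines. A position of $G\setminus X$ gives an arc from its row to its column. A position of $X\setminus G$ gives an arc from its column to its row.

This digraph is acyclic. Indeed, flipping the positions of a directed cycle in $G$ would preserve all line sums, stay inside $W$, and bring $G$ closer to $X$.

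Order the lines so that all arcs point forward. The differences between out-degree and in-degree sum to zero, and their absolute values sum to $\delta$. Hence at most $\delta/2$ arcs leave any initial segment of the order. Summing over the segments, the total length of the arcs is at most $n\delta$.

It follows that at most $n\sqrt\delta$ arcs are longer than $\sqrt\delta$. There are at most $2n$ arcs of each length, so at most $2n\sqrt\delta$ arcs have length at most $\sqrt\delta$. The total is at most $3n\sqrt\delta$. ∎

### B. Proof of Lemma 4

For $\lambda\le L$, the functions $f_\lambda(0,\cdot)$ and $f_\lambda(1,\cdot)$ have derivatives bounded in absolute value by $e^L=O(n^2)$. Their coefficients in (5) are nonnegative and sum to $n^2$. So restricting each $y^\lambda_{ij}$ to multiples of $n^{-4}$, and computing the values of $f_\lambda$ to precision $n^{-2}$, changes the optimum by $O(1)$.

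For each $(i,j,\lambda)$, introduce a variable that is bounded above by the corresponding bracket of (5) at every grid value of $y^\lambda_{ij}$. Maximize the sum of these variables minus $D\sum\lambda\pi_{i\lambda}$ over the polytope $\mathcal Q$, which is given by
$$\pi_{i\lambda}\ge0,\quad\sum_\lambda\pi_{i\lambda}=1,\quad0\le z^\lambda_{ij}\le\pi_{i\lambda}W_{ij},\quad\sum_jz^\lambda_{ij}=\pi_{i\lambda}r_i,\quad\sum_{i,\lambda}z^\lambda_{ij}=c_j .$$
This is a linear program of polynomial size whose coefficients have $O(\ln n)$ bits. ∎

### C. Proof of Lemma 5

Take a formula with $m$ clauses as in Theorem 1. Let $U$ and $V$ be two copies of the list of $t$-tuples of clauses given by Theorem 2. A label of a tuple chooses one of the seven satisfying assignments for each of its $t$ entries, so $s=7^t$.

Join $u\in U$ to $v\in V$ if their tuples share a variable. Degrees are then at most $g=15tt'$. Labels $a$ of $u$ and $b$ of $v$ conflict if some variable receives one value from an entry of $a$ and the opposite value from an entry of $b$.

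Each variable of a clause takes each value in at least three of the seven satisfying assignments. So on any edge, each label $a$ conflicts with at least $3s/7\ge3$ labels $b$. Hence $|C_{uv}|\ge2s$.

A satisfying assignment of the formula labels all nodes without a conflict.

Conversely, suppose that $U'$ and $V'$, each of size at least $\sigma k$, are labeled without a conflict. By Theorem 2, more than $(1-\gamma)m$ clauses occur both in a tuple of $U'$ and in a tuple of $V'$. Consider a variable of such a clause. Every value it receives from $U'$ equals every value it receives from $V'$, so all these values coincide. This defines an assignment that satisfies more than $(1-\gamma)m$ clauses, which is impossible in the second case of Theorem 1. ∎
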